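# Vanishing DCT Coefficients of Vectors with Short Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf x\in\mathbb R^N$, $N=2^J$, have a short support of length $m\ge3$. We prove that at most $2m-4$ of its DCT-II coefficients vanish, unless $m$ is even and the support block is symmetric or antisymmetric. The bound is attained whenever $m-2$ is a power of two and $N\ge4(m-2)$. In the exceptional cases the vanishing coefficients form one explicit residue class, apart from at most $m/2-1$ indices. We also treat unknown supports of length at most $M$. Any $9M/\delta$ evenly indexed and any $9M/\delta$ oddly indexed exact coefficients determine such a vector, provided that its first support index avoids an explicit set of at most $\delta N$ values. The proofs use a 2-adic count of zeros. It shows that a non-monomial rational function of degree $d$ agrees with a power $z^a$ at no more than $4d$ roots of unity whose order is a power of two.

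**Keywords.** discrete cosine transform, short support, uncertainty principle, roots of unity, 2-adic valuation

**AMS Subject Classification.** 65T50, 42A38, 11R18, 15A03.

## 1 Introduction

A vector with short support can be reconstructed from few Fourier or cosine coefficients [3, 4, 14]. The known algorithms choose these coefficients carefully. For example, the real sparse inverse DCT of Bittens and Plonka [3] repeatedly needs a nonzero coefficient with odd index. An odd Vandermonde matrix shows that there is one among the *first* $m$ candidates, where $m$ is the support length [3, Lemma 3.2].

For the discrete Fourier transform the word "first" could be dropped. There the coefficients are, up to phases, values of a polynomial of degree $m-1$, so at most $m-1$ of them vanish. We ask what the corresponding number is for the DCT, and whether arbitrary DCT coefficients can take the place of carefully chosen ones. Counting degrees does not answer this. The relevant polynomial has the form $z^ap(z)+z^{m-1}p(1/z)$, where $a$ can be as large as the vector length. At least $a-m+1$ of its zeros lie on the unit circle, and one has to show that almost all of them miss the sampling grid.

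Several earlier results are related to this question. By Chebotarëv's theorem all minors of a Fourier matrix of prime order are nonzero, see [7, 16]. The same holds for cosine matrices of odd prime modulus [6, 8], but not for the lengths $2^J$ used in practice. For Fourier matrices of prime power order, the row sets that have full rank on *all* supports of the same size are characterized in [1, 13].

The closest results concern torsion points on curves. Beukers and Smyth [2] show that a plane curve with finitely many torsion points has at most $22V$ of them, where $V$ is the area of its Newton polygon; see [11] for higher dimensions. Their method has been applied to polynomials of the above form with integer coefficients [5, 12]. For support blocks that are neither symmetric nor antisymmetric, their theorem allows $11(m-1)$ vanishing DCT coefficients. For $N=2^J$ the classical conjugation argument of Ihara, Serre and Tate [9] lowers this to $3(m-1)$. Counting all torsion points cannot give a smaller factor than $3$, see Remark 3.3.

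We obtain the bound $2m-4$, which is sharp for infinitely many $m$, by a different argument. We compare the sizes of $z^a$ and of polynomials with few zeros along a chain of 2-adic discs. The initial reduction modulo a prime above $2$ follows the proofs of Chebotarëv's theorem in [7, 16]. Counting zeros of lacunary polynomials in $p$-adic discs is an idea used by Lenstra [10].

### 1.1 Notation and Problem Statement

Let $N=2^J$ with $J\ge1$, and write $I_{a,b}=\{a,a+1,\dots,b\}$ for integers $a\le b$. A vector $\mathbf x=(x_l)_{l=0}^{N-1}\in\mathbb R^N$ has a *short support* $I_{\mu,\nu}$ of length $m=\nu-\mu+1$ if it vanishes outside this interval and $x_\mu x_\nu\neq0$. Its support block is *symmetric* or *antisymmetric* if
$$x_{\mu+l}=\epsilon\,x_{\nu-l},\qquad l\in I_{0,m-1},$$
with $\epsilon=1$ or $\epsilon=-1$, respectively. Normalization factors do not matter here, so we write the DCT-II as
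$$\widehat x_k=\sum_{l=0}^{N-1}x_l\cos\frac{k(2l+1)\pi}{2N},\qquad k\in I_{0,N-1}.$$
The DCT-IV of length $n$ has the matrix $\mathbf C_n^{\mathrm{IV}}=\big(\cos\frac{(2k+1)(2l+1)\pi}{4n}\big)_{k,l=0}^{n-1}$. We set
$$\mathcal Z(\mathbf x)=\{k\in I_{0,N-1}:\widehat x_k=0\},\qquad \beta(m)=\max\{m-1,\,2m-4\}.$$
The unit vectors are denoted by $\mathbf e_l$, the group of $n$th roots of unity by $\Omega_n$, and $\Omega=\bigcup_{t\ge0}\Omega_{2^t}$.

We consider two problems. The first is to bound $|\mathcal Z(\mathbf x)|$. The second is to find conditions under which an arbitrary set of coefficients identifies $\mathbf x$ when only a bound $M\ge m$ is known. All results concern exact data. We make no claim about conditioning or runtime.

### 1.2 Outline of the Paper

Section 2 collects the facts about 2-adic discs that we need, and Section 3 contains the count of zeros at roots of unity. In Section 4 we deduce the bound on $|\mathcal Z(\mathbf x)|$ (Theorem 4.1) and the uniqueness result for unknown supports (Theorem 4.4). Section 5 gives examples showing how far these results are sharp.

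## 2 Zeros of Laurent Polynomials in 2-adic Discs

The field $\mathbb C$ is isomorphic to the 2-adic field $\mathbb C_2$. It therefore carries a valuation $v:\mathbb C\to\mathbb Q\cup\{\infty\}$ with $v(2)=1$, whose residue field has characteristic $2$. If $\zeta$ has order $2^t$, $t\ge1$, then
$$v(\zeta-1)=2^{1-t}.\tag{2.1}$$
The roots of unity in $U=\{z:v(z-1)>0\}$ are exactly the elements of $\Omega$. For these facts and the standard Lemma 2.1 below see [15].

A *disc* of *depth* $\rho\in\mathbb Q_{>0}$ is a set
$$\Delta=\Delta(\xi,\rho)=\{z:v(z-\xi)\ge\rho\},\qquad \xi\in U.$$
For a Laurent polynomial $f\ne0$ let $\#_U(f)$ and $\#_\Delta(f)$ count its zeros in $U$ and in $\Delta$, with multiplicity. Let $v_0(f)$ be the least valuation of a coefficient of $f$. If $v_0(f)\ge0$, let $\overline f$ be the coefficientwise reduction to the residue field.

For a polynomial $f$ choose $\lambda$ with $v(\lambda)=\rho$, and let $v_\Delta(f)$ be the least valuation of a coefficient of $f(\xi+\lambda t)$ as a polynomial in $t$. By Gauss's lemma, $v_0$ and $v_\Delta$ are valuations. We extend $v_\Delta$ to Laurent polynomials by $v_\Delta(z^{-1})=0$. Scaling $f(\xi+\lambda t)$ to valuation $0$ and reducing its coefficients gives the *reduction of $f$ on $\Delta$*, a polynomial in $t$ defined up to a constant factor.

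**Lemma 2.1.** *Let $f\neq0$ and $g$ be Laurent polynomials and $\Delta=\Delta(\xi,\rho)$.*

*(i) If $v_0(f)=0$, then $\#_U(f)$ is the order of $\overline f$ at $z=1$.*

*(ii) With the sum taken over the zeros of $f$ in $U$, counted with multiplicity,*
$$v_\Delta(f)=v_0(f)+\sum_{\alpha}\min\{\rho,v(\xi-\alpha)\}.$$
*In particular, if $\Delta\subset\Delta'$ and $\Delta'$ has depth $\rho'$, then*
$$0\le v_\Delta(f)-v_0(f)\le\rho\,\#_U(f),\qquad 0\le v_\Delta(f)-v_{\Delta'}(f)\le(\rho-\rho')\,\#_U(f).\tag{2.2}$$

*(iii) If $v_\Delta(g)>v_\Delta(f)$, then $\#_\Delta(f+g)=\#_\Delta(f)$.*

*Proof.* Multiplication by a power of $z$ changes none of the quantities involved, so we may consider polynomials. Statement (i) and the formula in (ii) are multiplicative in $f$ and are immediate for constants and linear factors. For (2.2), use the same center for both discs.

Factoring $f$ also shows that its reduction on $\Delta$ is
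$$\prod_{\alpha\in\Delta,\ f(\alpha)=0}\Big(t-\overline{(\alpha-\xi)/\lambda}\Big),\tag{2.3}$$
which has degree $\#_\Delta(f)$. In (iii), $f$ and $f+g$ have the same reduction on $\Delta$. ∎

Part (iii) is the 2-adic form of Rouché's theorem.

**Lemma 2.2.** *Let $T$ be a power of two and let $f$ be a Laurent polynomial with $v_0(f)\ge0$. If $f=0$ or $\#_U(f)\ge T$, then the coefficients of $f$ in each residue class of exponents modulo $T$ have a sum of positive valuation. Consequently, every nonzero Laurent polynomial whose exponents are pairwise incongruent modulo $T$ has fewer than $T$ zeros in $U$.*

*Proof.* Either $\overline f=0$, or Lemma 2.1(i) applies. In both cases $\overline f$ is divisible by $(z-1)^T=z^T-1$, which gives the first claim. For the second, scale the polynomial so that $v_0=0$. ∎

## 3 Counting Zeros at Roots of Unity

### 3.1 Exponents Divisible by a High Power of Two

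The following estimate underlies all later results. It restricts the number of zeros of $A$ and $B$ in $U$, but not their degrees.

**Theorem 3.1.** *Let $D\ge1$ be an integer. Let $A,B$ be linearly independent Laurent polynomials such that $\#_U(f)\le D$ for every nonzero $f$ in their span. Let $a$ be an integer divisible by a power of two greater than $2D$. Then*
$$G=z^aA-B$$
*has at most $2D+\#_U(A)$ distinct zeros in $\Omega$. Equality is possible only if $D$ is a power of two.*

*Proof.* For $a=0$ there are at most $D$ zeros. Let $a\neq0$, let $E>2D$ be the largest power of two dividing $a$, and put $w=z^a$ and $H_i=\Omega_{2^iE}$. We fix $L\ge1$ and count the zeros in $H_L$.

*Normalization.* Scale $A$ and $B$ by a common factor so that $v_0(A)=0$. Choose $\xi\in H_L$ maximizing $v_0(\xi^aA-B)$. Replacing $A(z),B(z)$ by $\xi^aA(\xi z),B(\xi z)$, we may assume that $\xi=1$. Put
$$C_y=yA-B,\qquad C=C_1.$$
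If $y=\eta^a$ with $\eta\in H_L$, then $v_0(C_y)\le v_0(C)$. Since $C_y-C=(y-1)A$, it follows that
$$v_0(C_y)\le v(y-1).\tag{3.1}$$

*The discs.* Let $\delta_i=2^{1-i}$ and $\Gamma_i=\Delta(1,\delta_i/E)$ for $i\ge0$. By (2.1) we have $H_i\subset\Gamma_i$. For $1\le i\le L$ choose $\eta_i$ of order $2^iE$ and set
$$y_i=\eta_i^a,\qquad \Delta_i=\eta_i\Gamma_{i-1}=\Delta(\eta_i,2\delta_i/E).$$
Then $H_i\setminus H_{i-1}\subset\Delta_i\subset\Gamma_i$ and $v(y_i-1)=\delta_i$. All points of $\Delta_i$ satisfy $v(z-1)=\delta_i/E$. Hence, for each $i$, the discs $\Gamma_i,\Delta_{i+1},\dots,\Delta_L$ are pairwise disjoint.

The zeros of $w-1$ in $U$ are the $E$ points of $H_0\subset\Gamma_0$. Lemma 2.1(ii) gives the first identity in
$$v_{\Gamma_i}(w-1)=\delta_i,\qquad v_{\Delta_i}(w-y_i)=2\delta_i,\qquad v_{\Delta_i}(w-1)=\delta_i.\tag{3.2}$$
The second follows from the first by the substitution $z\mapsto\eta_iz$. The third follows from the second and $v(y_i-1)=\delta_i$.

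*Step 1: a single disc $\Delta_i$.* Write $G=C_{y_i}+(w-y_i)A$. By (2.2), (3.1) and (3.2),
$$v_{\Delta_i}(C_{y_i})\le\delta_i+\frac{2D\delta_i}{E}<2\delta_i\le v_{\Delta_i}\big((w-y_i)A\big).$$
Lemma 2.1(iii) yields
$$\#_{\Delta_i}(G)=\#_{\Delta_i}(C_{y_i})\le D.\tag{3.3}$$

*Step 2: the inner disc.* Write $G=C+(w-1)A$ and set $\psi(\Delta)=v_\Delta(C)-v_\Delta(A)$. If $\psi(\Gamma_i)<\delta_i$, then (3.2) and Lemma 2.1(iii) give $\#_{\Gamma_i}(G)=\#_{\Gamma_i}(C)\le D$. If this happens for $i=L$, then $G$ has at most $D$ zeros in $H_L$.

Otherwise let $i$ be the least index in $I_{1,L}$ with
$$\psi(\Gamma_i)\ge\delta_i.\tag{3.4}$$
Then $G$ has at most $\#_{\Gamma_{i-1}}(C)$ distinct zeros in $H_{i-1}$. For $i\ge2$ this follows from the minimality of $i$. For $i=1$ it holds because $G=C$ on $H_0$.

*Step 3: the outer discs.* Let $i<l\le L$. Both $\Gamma_i$ and $\Delta_l$ lie in $\Gamma_l$, so (2.2) gives
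$$v_{\Delta_l}(C)\ge v_{\Gamma_l}(C)\ge v_{\Gamma_i}(C)-\frac{D(\delta_i-\delta_l)}E,$$
$$v_{\Delta_l}(A)\le v_{\Gamma_l}(A)+\frac{D\delta_l}E\le v_{\Gamma_i}(A)+\frac{D\delta_l}E.$$
Subtracting and using (3.4), we obtain
$$\psi(\Delta_l)\ge\delta_i-\frac{D\delta_i}E>\frac{\delta_i}2\ge\delta_l=v_{\Delta_l}(w-1).$$
Thus $v_{\Delta_l}(C)>v_{\Delta_l}((w-1)A)$. As $w-1$ has no zero in $\Delta_l$, Lemma 2.1(iii) gives $\#_{\Delta_l}(G)=\#_{\Delta_l}(A)$.

The outer discs are disjoint from each other and from $\Gamma_i$. Adding the three steps, the number of distinct zeros of $G$ in $H_L$ is at most
$$\#_{\Gamma_{i-1}}(C)+\#_{\Delta_i}(C_{y_i})+\#_U(A)-\#_{\Gamma_i}(A)\ \le\ 2D+\#_U(A).\tag{3.5}$$
Since $L$ was arbitrary, the bound follows.

*Step 4: equality.* Suppose that the bound is attained, and choose $L$ such that $H_L$ contains all zeros of $G$ in $\Omega$. By (3.5), $C$ has $D$ zeros in $\Gamma_{i-1}$, $C_{y_i}$ has $D$ zeros in $\Delta_i$, and $A$ has no zero in $\Gamma_i$. The polynomials $C$ and $C_{y_i}$ then have no further zeros in $U$.

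Use the coordinate $z=1+(\eta_i-1)t$ on $\Gamma_i$. By (2.3), the reductions of $C$ and $C_{y_i}$ on $\Gamma_i$ are $t^D$ and $(t-1)^D$. Their difference $C_{y_i}-C=(y_i-1)A$ has no zero in $\Gamma_i$, so Lemma 2.1(iii) forces $v_{\Gamma_i}(C)=v_{\Gamma_i}(C_{y_i})$. The reduction of the difference is therefore $(t-1)^D-ct^D$ for some $c\ne0$, and it must be constant. Hence $\binom Dk$ is even for $0<k<D$, which means that $D$ is a power of two. ∎

### 3.2 Arbitrary Exponents

**Theorem 3.2.** *Let $p,q\in\mathbb C[z]$ be nonzero polynomials of degree at most $d$, $d\ge1$, such that $q/p$ is not of the form $cz^b$ with $c\in\mathbb C$, $b\in\mathbb Z$. For every $a\in\mathbb Z$, the Laurent polynomial $F=z^ap-q$ has at most $4d$ distinct zeros in $\Omega$. If $d\ge2$ and $a+d$ is odd, it has at most $4d-2$.*

*Proof.* Let $T$ be the power of two with $2d<T\le4d$. Write $a=a'+b$ with $T\mid a'$ and $|b|\le T/2$, and put
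$$A=z^bp,\qquad B=q,\qquad D=d+|b|.$$
Then $D<T$ and $D\le3d$. The Laurent polynomials $A$ and $B$ are linearly independent. All their exponents lie in one interval of $D+1$ integers, so every nonzero element of their span has at most $D$ zeros in $U$.

Scale $p$ and $q$ so that $\min\{v_0(A),v_0(B)\}=0$. Then
$$\overline F=(z^{a'}-1)\overline A+(\overline A-\overline B),$$
and the first summand is divisible by $(z-1)^T$. We distinguish two cases.

(i) $\overline A\ne\overline B$. The order of $\overline A-\overline B$ at $1$ is at most $D<T$, so it is also the order of $\overline F$. Hence $\#_U(F)\le3d$, which implies both claims.

(ii) $\overline A=\overline B$. This common reduction is nonzero, and its exponents lie in $I_{b,b+d}\cap I_{0,d}$. Therefore
$$|b|\le d,\qquad \#_U(A)\le d-|b|.$$
We claim that $F$ has at most $2D+\#_U(A)$ distinct zeros in $\Omega$, with equality only if $D$ is a power of two. If $a'$ is divisible by a power of two greater than $2D$, this is Theorem 3.1. Otherwise the largest power of two $E$ dividing $a'$ is at most $2D$. Then $\overline F=(z^{a'}-1)\overline A$ gives $\#_U(F)=E+\#_U(A)$, and the claim follows again.

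Now $2D+\#_U(A)\le3d+|b|\le4d$. If $a+d$ is odd, then $D$ is odd and $|b|\le d-1$. For $d\ge2$ the number $D$ is then not a power of two, so there are at most $3d+|b|-1\le4d-2$ zeros. ∎

**Remark 3.3.** Let $R$ be a non-monomial rational function of degree $d$, and let $\sigma$ be an automorphism of $\mathbb C$ that cubes the elements of $\Omega$. If $\zeta$ and $R(\zeta)$ both lie in $\Omega$, then $R^\sigma(\zeta^3)=R(\zeta)^3$. This equation is not an identity, as one sees by counting distinct zeros and poles in $\mathbb C\setminus\{0\}$. So there are at most $6d$ such $\zeta$. This is the conjugation argument mentioned in the introduction.

The number $6d$ can occur. Take $\eta,\theta\in\Omega$ in the open upper half-plane with $\theta\ne\eta$ and $\theta\ne-\eta^{-1}$. Choose $t\in(-1,1)$ such that $R(z)=(z+t)/(1+tz)$ maps $\eta$ to $\theta$. Then $R$ maps the six points $\pm1,\ \eta^{\pm1},\ -\theta^{\pm1}$ into $\Omega$, and $R(z^d)$ has $6d$ such points if $d$ is a power of two. Thus Theorem 3.2 depends on the fact that $R(\zeta)=\zeta^a$ holds with one and the same exponent $a$ at all points.

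## 4 The Sampling Theorems

For a Laurent polynomial $P$ put $\widetilde P(z)=z^{-1}P(1/z)$. With $\mathbf x\in\mathbb R^N$ we associate
$$P(z)=\sum_l x_lz^l,\qquad Y=P+\widetilde P.$$
Then $Y(1/z)=zY(z)$, so $Y(-1)=0$. For $z_k=e^{\pi ik/N}$ we have $Y(z_k)=2e^{-\pi ik/(2N)}\,\widehat x_k$. Hence the zeros of $Y$ in $\Omega_{2N}$ are $-1$ and the points $z_k^{\pm1}$ with $k\in\mathcal Z(\mathbf x)$. Their number is
$$2|\mathcal Z(\mathbf x)|+1\ \text{ if }\widehat x_0\ne0,\qquad 2|\mathcal Z(\mathbf x)|\ \text{ if }\widehat x_0=0.\tag{4.1}$$

### 4.1 The Number of Vanishing Coefficients

**Theorem 4.1.** *Let $\mathbf x\in\mathbb R^N$, $N=2^J$, have the short support $I_{\mu,\nu}$ of length $m$.*

*(i) If $m$ is odd, or if the support block is neither symmetric nor antisymmetric, then $|\mathcal Z(\mathbf x)|\le\beta(m)$. For $m\ge3$ this reads*
$$|\mathcal Z(\mathbf x)|\le2m-4.$$

*(ii) Otherwise let $2^j$ be the largest power of two dividing $\mu+m/2$. Then $\mathcal Z(\mathbf x)$ consists of the $2^j$ indices with*
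$$k\equiv \frac N{2^{j+1}}\ \Big(\mathrm{mod}\ \frac N{2^j}\Big)\ \text{ (symmetric block)},\qquad k\equiv0\ \Big(\mathrm{mod}\ \frac N{2^j}\Big)\ \text{ (antisymmetric block)},$$
*and at most $m/2-1$ further indices.*

*Proof.* Put $d=m-1$ and write $P=z^\mu p$ and $p^*(z)=z^dp(1/z)$. Then
$$F:=z^{\mu+m}Y=z^ap+p^*,\qquad a=2\mu+m,\tag{4.2}$$
and $a+d$ is odd. Since $p(0)$ and $p^*(0)$ are nonzero, $p^*/p$ is a monomial only if it is constant. This happens exactly if $p^*=\epsilon p$ with $\epsilon=\pm1$.

Assume first that $p^*\ne\pm p$, so that $d\ge1$. If $d=1$, then $\widehat x_0=p(1)\neq0$, and Theorem 3.2 with (4.1) gives $|\mathcal Z(\mathbf x)|\le1$.

Let $d\ge2$. If $\widehat x_0\ne0$, we obtain $2|\mathcal Z(\mathbf x)|+1\le4d-2$. If $\widehat x_0=0$, then $p=(1-z)p_1$ and
$$F=(1-z)(z^ap_1-p_1^*),\qquad p_1^*(z)=z^{d-1}p_1(1/z).$$
Here $p_1^*/p_1=-p^*/p$ is not a monomial, so Theorem 3.2 gives $2|\mathcal Z(\mathbf x)|\le1+4(d-1)$. In both cases $|\mathcal Z(\mathbf x)|\le2d-2=2m-4$.

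Now let $p^*=\epsilon p$, so that $F=(z^a+\epsilon)p$. If $m$ is odd, then $a$ is odd and $z^a+\epsilon$ has exactly one zero in $\Omega$. By (4.1) we get $2|\mathcal Z(\mathbf x)|\le m$, hence $|\mathcal Z(\mathbf x)|\le(m-1)/2\le\beta(m)$. This completes the proof of (i).

If $m$ is even, put $l=\mu+m/2\in I_{1,N-1}$. The equation $z_k^a=e^{2\pi ikl/N}=-\epsilon$ describes the residue class in (ii). Each further index $k\neq0$ accounts for the two zeros $z_k^{\pm1}$ of $p$. The index $0$ can be a further index only if $\epsilon=1$. In that case $p(-1)=0$, so it accounts for the two zeros $\pm1$. Hence there are at most $\lfloor d/2\rfloor=m/2-1$ further indices. ∎

**Remark 4.2.** The exceptions in (ii) arise where the reflected periodization of [3] folds the support block exactly onto itself. In the antisymmetric case the periodization of length $2^j$ is zero. This is excluded by the non-cancellation condition of [3], which requires $x_\mu+x_\nu\ne0$ for even $m$. Both exceptions are excluded by $|x_\mu|\ne|x_\nu|$.

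For the DCT-IV there are no exceptions.

**Corollary 4.3.** *Let $n$ be a power of two. Every submatrix of $\mathbf C^{\mathrm{IV}}_n$ formed by $m$ consecutive columns and any $\beta(m)+1$ rows has rank $m$.*

*Proof.* Let $\mathbf u\in\mathbb R^n$ be nonzero and supported in these columns. The entries of $\mathbf C_n^{\mathrm{IV}}\mathbf u$ are the oddly indexed DCT-II coefficients of $(\mathbf u^T,\mathbf 0^T)^T\in\mathbb R^{2n}$. If this vector falls under Theorem 4.1(ii), then $2^j<n$, so the exceptional class contains only even indices. As $\beta$ is increasing, at most $\beta(m)$ entries of $\mathbf C_n^{\mathrm{IV}}\mathbf u$ vanish. ∎

In [3, Lemma 3.2] the oddly indexed coefficients are, up to a factor, the DCT-IV of a periodization with support length at most $m$. For $m\ge3$, a nonzero one can therefore be found among *any* $2m-3$ of them.

### 4.2 Uniqueness for Unknown Support

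Changing the order of the entries of $\mathbf x$ to the reverse one multiplies $\widehat x_k$ by $(-1)^k$. Thus both even and odd indices are needed to identify $\mathbf x$. If the support keeps away from the multiples of $2^j$, then $O(2^j)$ arbitrary indices of each parity are enough. No non-cancellation condition is required.

**Theorem 4.4.** *Let $N=2^J$, $M\ge1$ and $0\le j\le J$. Let $\mathbf x\in\mathbb R^N$ have a short support $S$ of length at most $M$ with*
$$S\subset I_{s2^j+M,\ (s+1)2^j-M-1}\quad\text{for some integer } s.\tag{4.3}$$
*Let $\Lambda\subset I_{0,N-1}$ be any set of at least $3\cdot2^j$ indices, of which at least $2^j$ are even and at least $2^j$ are odd. If $\mathbf x'\in\mathbb R^N$ vanishes outside some interval of length $M$ and $\widehat{x}'_k=\widehat x_k$ for all $k\in\Lambda$, then $\mathbf x'=\mathbf x$.*

*Proof.* Put $T=2^{j+1}$ and $K=I_{s2^j,(s+1)2^j-1}$. For a set $X$ of integers write $\widetilde X=\{-1-l:l\in X\}$. The sets $K$ and $\widetilde K$ together form a complete residue system modulo $T$. Note that (4.3) implies $2M<2^j$.

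Let $P$ and $Q$ be the polynomials associated with $\mathbf x$ and $\mathbf x'$. Let $S'$ be the support interval of $\mathbf x'$, which is empty if $\mathbf x'=\mathbf 0$. Scale $P$ and $Q$ so that $\min\{v_0(P),v_0(Q)\}=0$. By (4.1),
$$G=P+\widetilde P-Q-\widetilde Q$$
has at least $2|\Lambda|\ge3T$ distinct zeros in $\Omega_{2N}$.

We will use Theorem 3.1 with $D=T-1$, together with Lemma 2.2, in the following form.

> (∗) Let $2T\mid a$, and let $A,B$ be linearly independent with all their exponents in one set that is pairwise incongruent modulo $T$. Then $z^aA-B$ has fewer than $3T$ distinct zeros in $\Omega$.

*Case 1: $S$ does not meet $S'\cup\widetilde{S'}$ modulo $2T$.* Each exponent of $P$ is then alone in its residue class modulo $2T$ among the exponents of $P,\widetilde P,Q,\widetilde Q$. Lemma 2.2, applied to $G$ with modulus $2T$, gives $v_0(P)>0$. Hence $v_0(Q)=0$.

By the same lemma, a coefficient of $Q$ of valuation $0$ must share its class with a coefficient of $\widetilde Q$. So $S'$ meets $\widetilde{S'}+a$ for some multiple $a$ of $2T$. This means that $l+l'=a-1$ for some $l,l'\in S'$. Therefore $S'$ contains $a/2-1$ and $a/2$, and
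$$S'\cup(\widetilde{S'}+a)\subset I_{a/2-M,\ a/2+M-1}.$$
Since $T\mid a/2$, condition (4.3) shows that this interval, $S$ and $\widetilde S$ are pairwise disjoint modulo $T$.

Put $A=P+\widetilde P-Q$ and $B=z^a\widetilde Q$. These are linearly independent because $P\ne0$ and $Q\ne0$, and $z^aG=z^aA-B$. This contradicts (∗), so Case 1 does not occur.

*Case 2: $S$ meets $S'\cup\widetilde{S'}$ modulo $2T$.* Interchanging $Q$ and $\widetilde Q$ does not change $G$. We may therefore assume that $S$ meets the exponent interval of $Q_1=z^aQ$ for some multiple $a$ of $2T$. By (4.3), the exponents of $P$ and $Q_1$ lie in $K$. With $w=z^a$ we have $\widetilde Q=w\widetilde Q_1$, and hence
$$wG=wA-B,\qquad A=P-w\widetilde Q_1,\qquad B=Q_1-w\widetilde P.$$
All exponents of $A$ and $B$ lie in $K\cup(\widetilde K+a)$, a complete residue system modulo $T$.

By (∗), $A$ and $B$ are linearly dependent. As $A\ne0$, we have $B=\epsilon A$ for some $\epsilon\in\mathbb C$. Comparing the two groups of exponents gives $Q_1=\epsilon P$ and $\widetilde P=\epsilon\widetilde Q_1$, so $\epsilon=\pm1$. Thus
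$$wG=(z^a-\epsilon)A,\qquad \#_U(A)<T.$$

The odd indices in $\Lambda$ give at least $T$ zeros of $G$ of order $2N$. The even indices, together with the point $-1$, give at least $T$ zeros in $\Omega_N$. Hence $\zeta^a=\epsilon$ for some $\zeta$ of order $2N$, and $\eta^a=\epsilon$ for some $\eta\in\Omega_N$. The first equation implies $N\mid a$. The second then gives $\epsilon=1$, and the first now gives $2N\mid a$.

Consequently $G$ vanishes on all of $\Omega_{2N}$. So $\mathbf x$ and $\mathbf x'$ have the same DCT-II and are equal. ∎

**Corollary 4.5.** *Let $N=2^J$, $M\ge1$ and $0<\delta<1$. There is a set $\mathcal E$ of at most $\delta N$ indices with the following property. Every set of DCT-II coefficients containing at least $9M/\delta$ with even index and at least $9M/\delta$ with odd index determines, among all vectors with support length at most $M$, each such vector whose first support index is not in $\mathcal E$.*

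*Proof.* We may assume that $18M/\delta\le N$, since otherwise there is no such set of coefficients. Choose $j$ with $3M/\delta\le2^j<6M/\delta$. Let $\mathcal E$ consist of the indices whose residue modulo $2^j$ is not in $I_{M,2^j-2M}$. Then $|\mathcal E|\le3MN/2^j\le\delta N$. If $\mu\notin\mathcal E$, then (4.3) holds and Theorem 4.4 applies. ∎

## 5 Examples

**Example 5.1 (The bounds $4d$ and $2m-4$ are attained).** Let $r$ be a power of two, $N\ge4r$, and $\tau=-1/\cos(\pi r/N)$. Consider
$$F_1(z)=z^{N+r}(1+\tau z^r)-(\tau+z^r).$$
If $z^N=1$, then $F_1(z)=\tau(z^{2r}-1)$, which gives $2r$ zeros. If $z^N=-1$, then
$$F_1(z)=-z^r\big(2+\tau(z^r+z^{-r})\big),$$
which vanishes at the $2r$ points with $z^r=e^{\pm\pi ir/N}$. Thus the bound $4d$ of Theorem 3.2 is attained for $d=r$.

Now let
$$\mathbf x=\mathbf e_{N/2-1}-\mathbf e_{N/2}+\tau\big(\mathbf e_{N/2+r-1}-\mathbf e_{N/2+r}\big).$$
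This vector has support length $m=r+2$, and $|x_\nu|=|\tau|>1=|x_\mu|$. In (4.2) we have $p=(1-z)(1+\tau z^r)$ and $F=(1-z)F_1$. By (4.1),
$$|\mathcal Z(\mathbf x)|=2r=2m-4.$$

**Example 5.2 ($m$ rows do not suffice for the DCT-IV).** Let $r$ and $h\ge16$ be powers of two and $n=hr$. Put
$$(\kappa_1,\kappa_2,\kappa_3,\kappa_4)=(1,5,9,3h-15),\qquad \phi_i=\frac{\kappa_i\pi}{2h}.$$
Since $\sum_i\phi_i=3\pi/2$, the highest harmonic of $g(\phi)=\prod_{i=1}^4\sin\frac{\phi-\phi_i}2$ is $-\frac18\cos(2\phi+\frac\pi4)$. Therefore
$$g(\phi)=\sum_{t=-1}^2g_t\cos\Big(\frac\pi4+t\phi\Big)$$
with real $g_t$ and $g_2\ne0$. The vector
$$\mathbf u=\sum_{t=-1}^2g_t\big(\mathbf e_{n/2+tr-1}+\mathbf e_{n/2+tr}\big)\in\mathbb R^n$$
is nonzero and has support length at most $3r+2$.

For $k\in I_{0,n-1}$ choose the sign in $\kappa=\pm(2k+1)$ such that $\kappa\equiv1\pmod4$. Then
$$(\mathbf C^{\mathrm{IV}}_n\mathbf u)_k=\pm2\cos\Big(\frac{\kappa\pi}{4n}\Big)\,g\Big(\frac{\kappa\pi}{2h}\Big).$$
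As $k$ varies, $\kappa$ runs once through the classes modulo $4n$ that are congruent to $1$ modulo $4$. Each congruence $\kappa\equiv\kappa_i\pmod{4h}$ thus has $r$ solutions, and $4r$ coefficients vanish.

For $r=2$ this shows that $\mathbf C^{\mathrm{IV}}_n$ has a singular $8\times8$ submatrix with consecutive columns for every power of two $n\ge32$. The best asymptotic factor in Corollary 4.3 lies between $4/3$ and $2$. We have not determined it.

**Example 5.3 (The order $2^j$ in Theorem 4.4 is necessary).** Let $2\le M<2^{j-1}$ and $2^{j+1}\le N$. Take distinct odd multiples $l,l'<N$ of $2^{j-1}$ and put
$$\mathbf x=\mathbf e_{l-1}+\mathbf e_l,\qquad \mathbf x'=\frac{\cos(\pi l/N)}{\cos(\pi l'/N)}\,(\mathbf e_{l'-1}+\mathbf e_{l'}).$$
Then $\mathbf x$ satisfies (4.3), and $\widehat x_k=2\cos\frac{k\pi}{2N}\cos\frac{kl\pi}N$. Both transforms vanish at the $2^{j-1}$ even indices $k\equiv N/2^j\pmod{N/2^{j-1}}$. They also agree at the $2^{j-1}$ odd indices $k\equiv\pm1\pmod{4N/2^j}$.

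Hence $2^{j-1}$ indices of each parity do not suffice, and the total number $3\cdot2^j$ in Theorem 4.4 is optimal up to a factor of $3$. In particular, no number of even and odd indices depending only on $M$ guarantees uniqueness for all positions of the support.
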